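# ON THE SPECTRAL NORM OF BALANCED MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A square matrix is *balanced* if each row has the same Euclidean length as the corresponding column. The spectral norm of a balanced $n\times n$ matrix is known to be within a factor $\sqrt n$ of the infimum over its diagonal similarity scalings. We prove that for complex matrices the worst-case factor is asymptotic to $\sqrt{n/(e\ln n)}$, and we find its exact value for infinitely many $n$. We also prove that balancing has the best worst-case factor among all rules, deterministic or randomized, that choose the scaling from the moduli of the entries. This optimality is asymptotic for general $n$ and exact for infinitely many $n$. For each fixed $0<p<\infty$ we determine the order of the factor for balancing in the $l_p$-norm. It is polynomially larger whenever $p\ne2$.

**Keywords:** Matrix Balancing, Diagonal Similarity Scaling, Spectral Norm, Matrix Pre-Conditioning, Minimax Optimality.

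## 1. Introduction.

Let $n\ge2$ and $0<p<\infty$. A complex $n\times n$ matrix $B=(b_{ij})$ is *balanced in the $l_p$-norm* if

$$\sum_{j=1}^n|b_{ij}|^p=\sum_{j=1}^n|b_{ji}|^p,\qquad i=1,\dots,n. \tag{1.1}$$

When $p=2$ we simply call $B$ *balanced*. Osborne [10] showed that for irreducible $B$ there is a positive diagonal matrix $X$, unique up to a scalar, for which $XBX^{-1}$ is balanced, and that this $X$ minimizes the Frobenius norm $\|XBX^{-1}\|_F$. Parlett and Reinsch [12] extended his method to other values of $p$. Balancing is now a standard way to reduce the norm of a matrix before computing its eigenvalues.

For the spectral norm $\|\cdot\|$, the best that a scaling can achieve is

$$\nu(B)=\inf\{\|XBX^{-1}\| : X\text{ positive diagonal}\}.$$

This quantity also arises in robust control, see Balakrishnan and Boyd [1]. In their paper on the polynomial-time solvability of balancing, Kalantari, Khachiyan, and Shokoufandeh [9] point out that balancing estimates $\nu(B)$. Indeed, comparing the two norms gives, for balanced $B$,

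$$\nu(B)\le\|B\|\le\sqrt n\,\nu(B). \tag{1.2}$$

We ask two questions about (1.2). What is the true factor? And, since balancing uses only the matrix of moduli $|B|=(|b_{ij}|)$, could the same information be used to better effect?

Much of the later work concerns the time needed to balance, see Ostrovsky, Rabani, and Yousefi [11], Cohen, Madry, Tsipras, and Vladu [5], and Cai, Altschuler, and Diakonikolas [3]. As for the quality of the result, Watkins [15] showed that balancing can harm the conditioning of eigenvalues, and James, Langou, and Lowery [8] recommend $p=2$ over $p=1$ on the basis of experiments. A competing scaling, built from the Perron vectors of $|B|$, is studied by Stoer and Witzgall [14], Safonov [13], and Chen and Demmel [4]. We know of no earlier improvement on the order of the factor in (1.2), nor of a lower bound covering all scalings determined by $|B|$.

**Definition 1.** $R_p(n)$ is the supremum of $\|B\|/\nu(B)$ over all nonzero complex $n\times n$ matrices balanced in the $l_p$-norm. We write $R(n)=R_2(n)$.

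**Definition 2.** A *modulus rule* assigns to each irreducible complex $n\times n$ matrix $B$ a positive diagonal matrix $X$, possibly random, whose distribution depends only on $|B|$. Its *factor* is $\sup_B\mathbf E\|XBX^{-1}\|/\nu(B)$. The infimum of the factors of all modulus rules is denoted by $Q(n)$.

No limit is placed on the running time of a rule. Since balancing is a modulus rule, $Q(n)\le R(n)$.

Our main result is the following (Theorem 5):

*Let $L$ be the positive integer for which $\eta=\ln(n/L)-L+1$ is nearest to zero. As $n\to\infty$, both $Q(n)^2$ and $R(n)^2$ equal*

$$\Big(1+O\Big(\frac1{\ln^2n}\Big)\Big)\Big(\frac nL\Big)^{1-1/L}\sim\frac n{e\ln n}.$$

*If $\varepsilon>0$ is fixed, $|\eta|\le\frac12-\varepsilon$, $n$ is sufficiently large, and $L$ divides $n$, then*

$$Q(n)^2=R(n)^2=(n/L)^{1-1/L}.$$

The lower bound is Theorem 1, and the matching upper bound is Theorem 4. Since the latter requires $n$ to be very large, we also prove in Theorem 2 that

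*For every $n$, we have $e\,R(n)^2\ln R(n)^2\le n-1$.*

For example, Theorems 1 and 2 give $8.41<Q(1000)\le R(1000)<9.12$, whereas the factor in (1.2) is about $31.6$.

The balancing problems for different $p$ reduce to one another computationally, but they produce different scalings of a given matrix. In Theorem 3 we prove that

*For fixed $p$, the order of $R_p(n)$ is $(n/\ln n)^{2/p-1/2}$ if $p\le2$, and $n^{1-1/p}(\ln n)^{-1/p}$ if $p\ge2$.*

In particular, balancing in the $l_1$-norm can increase the spectral norm by a factor of order $(n/\ln n)^{3/2}$.

Section 2 contains the lower bound for modulus rules. Section 3 gives the explicit upper bound and treats general $p$. Section 4 proves the sharp upper bound, and Section 5 deduces the optimality of balancing.

## 2. A Lower Bound for Modulus Rules.

We use a standard fact, see Eaves, Hoffman, Rothblum, and Schneider [6] or [9, Theorem 1]. If (1.1) holds, then $(|b_{ij}|^p)$ is a nonnegative combination of *circuit matrices*, i.e. adjacency matrices of simple directed cycles, loops included. The product of the entries along a cycle is invariant under scaling, so $\nu(B)>0$ in both definitions.

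For $L\ge2$, let $\operatorname{cyc}(C_1,\dots,C_L)$ denote the matrix with square diagonal blocks that has $C_l$ in block position $(l,l+1)$, indices taken modulo $L$, and zeros elsewhere. Its norm is $\max_l\|C_l\|$. A diagonal similarity can multiply the blocks by any positive numbers whose product is one. Hence

$$\nu(\operatorname{cyc}(C_1,\dots,C_L))\le\Big(\prod_{l=1}^L\|C_l\|\Big)^{1/L}. \tag{2.1}$$

Let $J$ be the $k\times k$ matrix of ones, and let $F$ be the $k\times k$ Fourier matrix with entries of modulus one. Then $|F|=J$, $\|J\|=k$, and $\|F\|=\sqrt k$.

**Theorem 1.** *If $k\ge1$ and $L\ge2$ are integers with $kL\le n$, then*

$$Q(n)^2\ge k^{1-1/L}.$$

**Proof.** Suppose first that $n=kL$. Let $B_l=\operatorname{cyc}(F,\dots,F,J,F,\dots,F)$, with $J$ in place $l$. These $L$ matrices are irreducible and have the same moduli. By (2.1),

$$\nu(B_l)\le k^{(1+1/L)/2}. \tag{2.2}$$

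Split the diagonal of a positive diagonal matrix $X$ into vectors $x^1,\dots,x^L\in\mathbb R^k$, and let $y^l$ be the entrywise reciprocal of $x^l$. The $l$-th block of $XB_lX^{-1}$ has norm $\|x^l\|\,\|y^{l+1}\|$. The arithmetic-geometric mean and Cauchy–Schwarz inequalities give

$$\frac1L\sum_{l=1}^L\|XB_lX^{-1}\|\ge\Big(\prod_{l=1}^L\|x^l\|\,\|y^l\|\Big)^{1/L}\ge k. \tag{2.3}$$

A modulus rule uses the same distribution of $X$ for all $B_l$. Thus $\mathbf E\|XB_lX^{-1}\|\ge k$ for some $l$, and the result follows from (2.2).

If $n>kL$, border each $B_l$ with zeros to order $n$, and replace every zero by $\zeta>0$. The new matrices are irreducible and have equal moduli. Inequality (2.3) still holds, and (2.2) holds up to a term that vanishes as $\zeta\to0$. □

Each $B_l$ is itself balanced, and $\|B_l\|=k$. We shall see that for suitable $k$ and $L$ these matrices are extremal.

**Remark 1.** The Perron rule scales $|B|$ so that its left and right Perron vectors coincide. Its factor is at least $\sqrt{n-2}$. To see this, take $k=n-2\ge1$, a small $\zeta>0$, and

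$$B=\begin{pmatrix}(1-\zeta^2/k)F&\zeta\mathbf 1&0\\0&0&k\\ \zeta\mathbf 1^T&0&0\end{pmatrix}.$$

The vector $(1,\dots,1,\zeta,\zeta)$ is both a left and a right Perron vector of $|B|$. So the rule leaves $B$ unchanged, with $\|B\|\ge k$. Scaling by $\operatorname{diag}(1,\dots,1,k)$ shows that $\nu(B)\le\sqrt k+o(1)$ as $\zeta\to0$.

## 3. Bounds on Balanced Matrices.

By homogeneity, to bound $R_p(n)$ from above it suffices to bound $\|B\|$ when $B$ satisfies (1.1) and

$$b_{ij}=e^{(w_i-w_j)/2}c_{ij},\qquad w\in\mathbb R^n,\qquad\|C\|\le1. \tag{3.1}$$

Every row and column of $C=(c_{ij})$ then has Euclidean length at most one.

**Theorem 2.** *For every $n$, we have $e\,R(n)^2\ln R(n)^2\le n-1$.*

**Proof.** We use the inequality of Hiai and Petz [7]: for positive definite $A$ and $Y$,

$$\operatorname{tr}A(\ln A+\ln Y)\le\operatorname{tr}A\ln(A^{1/2}YA^{1/2}). \tag{3.2}$$

Assume (3.1), and let $W=\operatorname{diag}(w)$ and $A=B^*B$. For the moment $B$ need not be balanced. If $C$ is invertible, write $B=UA^{1/2}$ with $U$ unitary, and put $Y=U^*e^{-W}U$. The condition $C^*C\preceq I$ becomes $A^{1/2}YA^{1/2}\preceq e^{-W}$. Since the logarithm is operator monotone and $UAU^*=BB^*$, inequality (3.2) yields

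$$\operatorname{tr}A\ln A\le\operatorname{tr}W(BB^*-B^*B).$$

By continuity this also holds for singular $C$.

If $B$ is balanced, the right side is zero. The singular values of $B$ therefore satisfy $\sum_is_i^2\ln s_i^2\le0$. Each term is at least $-1/e$, so $\|B\|^2\ln\|B\|^2\le(n-1)/e$. □

The remaining upper bounds use a classical device, see Bhatia and Parthasarathy [2].

**Lemma 1.** *Let $\kappa$ be the characteristic function of a real random variable $\xi$, and let $S\in\mathbb R$. The matrix with entries $\kappa(w_i-w_j-S)c_{ij}$ has norm at most $\|C\|$.*

**Proof.** It is the expectation of $e^{-\mathrm i\xi S}e^{\mathrm i\xi W}Ce^{-\mathrm i\xi W}$, where $W=\operatorname{diag}(w)$. □

**Theorem 3.** *For fixed $0<p<\infty$ and $n\to\infty$,*

$$R_p(n)=\begin{cases}\Theta\big((n/\ln n)^{2/p-1/2}\big),&p\le2,\\[2pt] \Theta\big(n^{1-1/p}(\ln n)^{-1/p}\big),&p\ge2.\end{cases}$$

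**Proof.** Write $\|H\|_{(p)}=(\sum_{i,j}|h_{ij}|^p)^{1/p}$. For the upper bounds assume (1.1) and (3.1). Put $t_{ij}=w_i-w_j$ and $S=\frac12\ln n$, and split $B=G+H$, where $G$ has entries $e^{S/2}e^{-|t_{ij}-S|/2}c_{ij}$.

The function $e^{-|z|/2}$ is the characteristic function of a Cauchy distribution. Hence $\|G\|\le n^{1/4}$ by Lemma 1, which is of lower order than the claimed bounds. Moreover $|h_{ij}|\le|b_{ij}|$, and $h_{ij}=0$ unless $t_{ij}>S$.

Let $p\ge2$. By (1.1), $\sum|b_{ij}|^pt_{ij}=0$. Therefore

$$S\|H\|_{(p)}^p\le\sum_{t_{ij}<0}|c_{ij}|^p\,|t_{ij}|\,e^{-p|t_{ij}|/2}\le\sum_{i,j}|c_{ij}|^2\le n.$$

Hölder's inequality gives $\|H\|\le\|H\|_F\le n^{1-2/p}(n/S)^{1/p}$, as required.

Let $p<2$. For real $\theta$ put $g_i=e^{-p|w_i-\theta|/2}$ and $\sigma(\theta)=\sum_ig_i$. By (1.1) and Hölder's inequality,

$$\begin{aligned}\sum_{w_j\le\theta<w_i}|b_{ij}|^p&=\sum_{w_i\le\theta<w_j}|b_{ij}|^p\le\sum_{i,j}|c_{ij}|^pg_ig_j\\&\le\Big(\sum_{i,j}|c_{ij}|^2g_ig_j\Big)^{p/2}\sigma(\theta)^{2-p}\le\sigma(\theta)^{2-p/2}.\end{aligned}$$

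Since $\int\sigma=4n/p$, some $\theta$ satisfies $\sum_{l\in\mathbb Z}\sigma(\theta+lS)\le4n/(pS)$. Whenever $h_{ij}\ne0$, the interval $[w_j,w_i)$ contains a point $\theta+lS$. Consequently

$$\|H\|^p\le\|H\|_{(p)}^p\le\sum_l\sigma(\theta+lS)^{2-p/2}\le\Big(\frac{4n}{pS}\Big)^{2-p/2}.$$

For the lower bounds let $\ell=\lceil\ln n\rceil$ and $k=\lfloor n/(2\ell)\rfloor$. Consider $\operatorname{cyc}(C_1,\dots,C_\ell)$ with diagonal blocks of orders $a,a,k,\dots,k$. Let each of $C_1,C_2,C_\ell$ have equal positive entries and norm one. Choose $a$ and the other blocks as follows:

$$a=\lfloor n/4\rfloor,\quad C_l=I\quad\text{if }p\ge2;\qquad\quad a=1,\quad C_l=F/\sqrt k\quad\text{if }p<2.$$

Put $\phi_l=\|C_l\|_{(p)}$, and let $\phi$ be the geometric mean of the $\phi_l$. Within each block all rows have equal $l_p$-norms, and so do all columns. Thus

$$B=\operatorname{cyc}(\phi C_1/\phi_1,\dots,\phi C_\ell/\phi_\ell),$$

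bordered with zeros to order $n$, satisfies (1.1). We have $\nu(B)\le1$ and $\|B\|\ge\phi/\phi_1$.

All $\phi_l$ lie between two fixed powers of $n$, and at most three differ from $\phi_3$. Hence $\phi=\Theta(\phi_3)$. Finally, $\phi_3/\phi_1$ equals $k^{1/p}a^{1-2/p}$ if $p\ge2$, and $k^{2/p-1/2}$ if $p<2$. □

## 4. A Sharp Bound for Balancing in the Euclidean Norm.

From now on, $L$ is the positive integer (the smaller one in case of a tie) that minimizes the absolute value of

$$\eta=\ln(n/L)-L+1. \tag{4.1}$$

Thus $L\sim\ln n$ and $|\eta|\le\frac12+O(1/L)$.

**Theorem 4.** *As $n\to\infty$,*

$$R(n)^2\le\big(1+O(L^{-2})\big)(n/L)^{1-1/L}.$$

*Moreover, for each $\varepsilon\in(0,\frac12)$ there is an $n_0(\varepsilon)$ such that*

$$n\ge n_0(\varepsilon),\qquad|\eta|\le\tfrac12-\varepsilon \tag{4.2}$$

*implies $R(n)^2\le(n/L)^{1-1/L}$.*

Throughout this section $n$ is sufficiently large, and the constants in $O(\cdot)$ are absolute. Put

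$$m=L-1,\qquad T=\frac mL\ln\frac nL,\qquad\mu=Le^{T/m},\qquad\gamma=\frac\mu m-e.$$

Then $e^T=(n/L)^{1-1/L}$ and $n=\mu e^T$. From $T/m=1-(1-\eta)/L$ we get

$$T=m-1+\eta+O(1/L),\qquad\mu=e(T+1)+O(1/L),\qquad|\gamma|\le2/m. \tag{4.3}$$

We also write $\psi(s)=e^s-1-s\ge0$.

The proof is guided by the matrices $B_l$ of Theorem 1. For these, $w$ in (3.1) takes $L$ equally spaced values from $0$ to $T$. The arcs $(i,j)$ of the block $J$ descend from $T$ to $0$, and the other blocks climb back in $m$ steps.

We shall write an arbitrary balanced $B$ as a convex combination of a matrix controlled by Lemma 1 and a matrix supported on long descents. Lemma 2 provides this splitting. Lemmas 3 and 4 limit the total weight of the long descents, using the fact that every circuit must climb back.

**Lemma 2.** *There is an absolute constant $M\ge1$ with the following property. Let $\lambda(z)=6\min\{z^2/M^2,1\}$. For each large $L$ there exist a positive $D=O(\ln L)$ and a real characteristic function $\kappa$ such that*

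$$q(z)=\frac{L-e^{-z/2}\kappa(z)}m$$

*vanishes for $z\le-D$, and*

$$q(z)^2\le\Big(1+\frac zm\Big)\Big(1-\frac{5\lambda(z)}L\Big),\qquad z\ge-D. \tag{4.4}$$

**Proof.** For $D>0$ define

$$g(z)=\int_{-D}^De^{-|z-y|/2}\Big(1-\frac{|y|}D\Big)dy,\qquad Z=\int_{-D}^De^{-y/2}\Big(1-\frac{|y|}D\Big)dy.$$

Then $0<e^{-z/2}g(z)\le Z$, with equality on the right for $z\le-D$. Also $g(0)\le4$, and $g(0)\to4$ as $D\to\infty$. Restricting the integral to $[z/2,0]$ gives

$$e^{-z/2}g(z)\ge e^{|z|/4}-1,\qquad-D\le z\le0. \tag{4.5}$$

Taking $z=-D$ here, and comparing the integrands of $Z$ and $g(0)$, we find

$$(e^{D/4}-1)/4\le Z/g(0)\le e^D.$$

By continuity we can choose $D$ with $Z/g(0)=L$ and $\ln L\le D\le4\ln(4L+1)$. Put $\kappa=g/g(0)$. Then $q(z)=0$ for $z\le-D$.

The convolution theorem gives

$$g(z)=\int_{-\infty}^\infty e^{\mathrm i\xi z}\,\frac1{\frac14+\xi^2}\cdot\frac{1-\cos D\xi}{\pi D\xi^2}\,d\xi.$$

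Hence $\kappa$ is a characteristic function. Using $1-\cos\xi z\le\xi^2z^2/2$ we also get $0\le g(0)-g(z)\le2z^2/D$, so that

$$0\le1-\kappa(z)\le z^2/D. \tag{4.6}$$

Let $\omega=1-e^{-z/2}\kappa(z)$, which lies in $[-m,1]$. Since $q=1+\omega/m$, inequality (4.4) is equivalent to

$$h(z):=z-2\omega-\frac{\omega^2}m\ \ge\ 5\lambda(z)\,\frac{m+z}L. \tag{4.7}$$

We estimate $h$ on three ranges.

(i) For $|z|\le20$, (4.6) gives $h(z)=2\psi(-z/2)+O(z^2/D)$. On this interval $\psi(-z/2)$ is at least a positive constant times $z^2$.

(ii) For $z\ge20$ we have $0\le\omega\le1$, so $h(z)\ge z-3$.

(iii) For $-D\le z\le-20$, (4.5) gives $-\omega\ge(e^{|z|/4}-5)/4\ge3|z|/2$. Since $\omega^2/m\le-\omega$, we get $h(z)\ge z-\omega\ge|z|/2$.

Thus, for large $L$ and an absolute constant $\beta\in(0,1)$, we have $h(z)\ge\beta\min\{z^2,|z|\}$ on $[-D,\infty)$. Take $M=60/\beta$. As $\lambda(z)\le(6/M)\min\{z^2,|z|\}$, it follows that $h\ge10\lambda$. This proves (4.7) for $z\le L$. For $z>L$, the right side of (4.7) is at most $60z/L\le z-3$, and (ii) applies. □

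Let $\bar x$ be the point of $[-M,M]$ nearest to $x$. Define

$$\chi(s)=\begin{cases}0,&s<\frac12,\\ s/T,&\frac12\le s\le T-\frac12,\\ 1,&s>T-\frac12,\end{cases}$$

$$P(s,s')=e^{s'-s}\big(1+\chi(s')-\chi(s)\big),$$

$$K(x,y)=\mu+e(x-y)+\gamma(\bar x-\bar y)-\lambda(x)-\lambda(y).$$

We regard $P(s,s')\ge0$ as the cost of a step from $s$ to $s'$.

**Lemma 3.** *There is a number $\delta=\delta(n)$, with $0\le\delta=O(1/L)$, such that every real sequence $s_0,\dots,s_N$, $N\ge0$, with $s_0=y$ and $s_N=T+x$ satisfies*

$$\Sigma:=\sum_{l=1}^NP(s_{l-1},s_l)\ge K(x,y)-\delta.$$

*Under (4.2), with $n_0(\varepsilon)$ large enough, we may take $\delta=0$.*

**Proof.** Consider one step, with $d=s'-s$ and $\Delta=\chi(s')-\chi(s)$. We claim that

$$P(s,s')\ge ed+e\Big(1-\frac2T\Big)\Delta+\frac e2\psi(d-1). \tag{4.8}$$

This is equivalent to

$$\tfrac12\psi(d-1)+\big(e^{d-1}-1+2/T\big)\Delta\ge0.$$

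If $d\ge1$ or $d\le0$, both terms are nonnegative. If $0<d<1$, then $0\le\Delta\le2/T$. With $r=1-e^{d-1}$ we have $\psi(d-1)=-r-\ln(1-r)\ge r^2/2$, so the left side is at least $r^2/4-r\Delta+\Delta^2\ge0$. This proves (4.8).

Let $d_l=s_l-s_{l-1}$. Summing (4.8) and using (4.3), we obtain

$$\Sigma-K(x,y)\ge\lambda(x)+\lambda(y)+\frac e2\sum_l\psi(d_l-1)-e\big(1-\chi(T+x)+\chi(y)\big)-O(1/L). \tag{4.9}$$

If $\max\{|x|,|y|\}\ge M$, the right side is at least $6-2e-O(1/L)>0$. Otherwise $1-\chi(T+x)+\chi(y)\le2M/T$. This proves the first assertion.

Now assume (4.2). By the same estimates, the right side of (4.9) is nonnegative unless $x$, $y$, and all $d_l-1$ are $O(L^{-1/2})$. In that case $N\ge2$ and the sequence is increasing. Moreover $\chi(s_0)=0$, $\chi(s_N)=1$, and $\chi(s_l)=s_l/T$ for $0<l<N$. With $f(d)=e^d(1+d/T)$ we therefore have

$$\Sigma=\sum_{l=1}^Nf(d_l)+\frac{ye^{d_1}-xe^{d_N}}T.$$

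Let $z=x-y$, and let $d=(T+z)/N$ be the mean of the $d_l$. Near $1$ we have $f''\ge2$, and the exponential function has slope at most $3$. Hence

$$\begin{aligned}\Sigma&\ge Nf(d)-\frac{ze^d}T+\sum_l(d_l-d)^2-\frac3T\big(|y|\,|d_1-d|+|x|\,|d_N-d|\big)\\&\ge(N+1)e^{(T+z)/N}-\frac9{4T^2}(x^2+y^2).\end{aligned} \tag{4.10}$$

It remains to minimize over the integer $N$. The inequality $(N+1)e^{t/N}\le(N+2)e^{t/(N+1)}$ holds exactly when

$$t\le t_N:=N(N+1)\ln\Big(1+\frac1{N+1}\Big)=N-\frac12+O(1/N).$$

The numbers $t_N$ increase with $N$, and (4.2) and (4.3) give $t_{m-1}<T+z<t_m$. So the minimum occurs at $N=m$, where the value is $\mu e^{z/m}\ge\mu(1+z/m)$. Since $|x|,|y|\le M$, (4.10) yields

$$\Sigma\ge\mu(1+z/m)-\lambda(x)-\lambda(y)=K(x,y).\qquad\Box$$

**Lemma 4.** *Let $B$ be balanced and satisfy (3.1). Put $E=\{(i,j):w_i-w_j>T-D\}$ and $K_{ij}=K(w_i-T,w_j)$. Then*

$$\sum_{(i,j)\in E}|b_{ij}|^2(K_{ij}-\delta)\le n.$$

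**Proof.** Since $0\le\chi\le1$, and the rows and columns of $C$ have length at most one,

$$\sum_{i,j}|b_{ij}|^2P(w_i,w_j)=\sum_{i,j}|c_{ij}|^2\big(1-\chi(w_i)+\chi(w_j)\big)\le\sum_i(1-\chi(w_i))+\sum_j\chi(w_j)=n.$$

By the circuit decomposition of $(|b_{ij}|^2)$, it suffices to show that every circuit $\Gamma$ satisfies

$$\sum_{(i,j)\in\Gamma}P(w_i,w_j)\ge\sum_{(i,j)\in\Gamma\cap E}(K_{ij}-\delta). \tag{4.11}$$

If $\Gamma\cap E$ is empty, this follows from $P\ge0$. Otherwise delete the arcs of $E$ from $\Gamma$. What remains is a family of paths, possibly of length zero, each running from the head $j$ of one deleted arc to the tail $i'$ of the next. By Lemma 3, such a path costs at least $K(w_{i'}-T,w_j)-\delta$.

Now $K(x,y)$ is a function of $x$ plus a function of $y$, and each head and each tail occurs once. So these lower bounds add up to the right side of (4.11). □

**Lemma 5.** *If $z=x-y\ge-D$, then*

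$$K(x,y)\ge\mu\Big(1+\frac zm\Big)\Big(1+\frac{\lambda(x)+\lambda(y)}L\Big)^{-1}\ge L.$$

**Proof.** With $\Lambda=\lambda(x)+\lambda(y)\le12$ we have

$$K(x,y)=\mu(1+z/m)-\gamma(z-\bar x+\bar y)-\Lambda.$$

The number $z-\bar x+\bar y$ has modulus at most $|z|$, and it vanishes unless $\Lambda\ge6$. Since $z\ge-m/2$, we have $1+z/m\ge\max\{\frac12,|z|/m\}$. Together with $|\gamma|\le2/m$ this gives

$$K(x,y)\ge(1+z/m)\big(\mu-\tfrac73\Lambda\big).$$

Both assertions follow for large $L$, because $\mu/L\to e>7/3$. □

**Proof of Theorem 4.** Let $B$ be balanced and satisfy (3.1), and put $z_{ij}=w_i-w_j-T$. By the definition of $q$,

$$B=\frac mLB'+\frac1LB'',\qquad b'_{ij}=q(z_{ij})b_{ij},\qquad b''_{ij}=e^{T/2}\kappa(z_{ij})c_{ij}. \tag{4.12}$$

Lemma 1 gives $\|B''\|\le e^{T/2}$, and Lemma 2 shows that $B'$ is supported on $E$.

To bound $\|B'\|$, fix unit vectors $u,v\in\mathbb C^n$. Choose indices $i$ and $j$ independently with probabilities $|u_i|^2$ and $|v_j|^2$, and let $U=w_i-T$ and $V=w_j$. By independence, some value $\theta$ of $V$ satisfies $\mathbf E\lambda(U-\theta)\le\mathbf E\lambda(U-V)$. Subtracting $\theta$ from every $w_i$ changes neither (3.1) nor (4.12), so we may assume $\theta=0$. Since $\lambda(V)\le2\lambda(U)+2\lambda(U-V)$, we then have

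$$\mathbf E\big(\lambda(U)+\lambda(V)\big)\le5\,\mathbf E\lambda(U-V). \tag{4.13}$$

Form $K_{ij}$ with this normalization of $w$. For $(i,j)\in E$, Lemmas 2 and 5 give

$$\frac{\mu\,q(z_{ij})^2}{K_{ij}}\le1+\frac{\lambda(w_i-T)+\lambda(w_j)-5\lambda(z_{ij})}L.$$

The right side is positive for all pairs $(i,j)$, and by (4.13) its expectation is at most one. Thus

$$\sum_{(i,j)\in E}|u_i|^2|v_j|^2\,\frac{q(z_{ij})^2}{K_{ij}}\le\frac1\mu. \tag{4.14}$$

On the other hand $K_{ij}\ge L$ on $E$, so Lemma 4 gives

$$\sum_{(i,j)\in E}|b_{ij}|^2K_{ij}\le\frac n{1-\delta/L}. \tag{4.15}$$

From (4.14), (4.15), and the Cauchy–Schwarz inequality,

$$|u^*B'v|^2\le\frac n{\mu(1-\delta/L)}=\frac{e^T}{1-\delta/L}.$$

As $u$ and $v$ were arbitrary, the same bound holds for $\|B'\|^2$, and by (4.12) for $\|B\|^2$. Both assertions now follow from the two values of $\delta$ in Lemma 3. □

## 5. Optimality of Balancing Among Modulus Rules.

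Theorem 1 with $k=\lfloor n/L\rfloor$ gives $Q(n)^2\ge\lfloor n/L\rfloor^{1-1/L}$. This differs from $(n/L)^{1-1/L}$ by at most one. Also $L\sim\ln n$ and $(n/L)^{1/L}\to e$.

If $|\eta|>\frac12-\varepsilon$, then $\ln n$ lies in one of a sequence of intervals of length $2\varepsilon+o(1)$ whose left endpoints are at least one apart. Such $n$ have upper density $O(\varepsilon)$. Since $\varepsilon$ is arbitrary, the second bound of Theorem 4 can fail only on a set of density zero. Finally, for every large $L$ the number $n=L\lceil e^{L-1}\rceil$ is divisible by $L$ and has $\eta=o(1)$.

Combining these observations with Theorem 4 proves the main result.

**Theorem 5.** *Let $L$ and $\eta$ be as in (4.1).*

(i) *As $n\to\infty$, both $Q(n)^2$ and $R(n)^2$ equal $\big(1+O(1/\ln^2n)\big)(n/L)^{1-1/L}$. In particular,*

$$Q(n)\sim R(n)\sim\sqrt{\frac n{e\ln n}}.$$

(ii) *The inequalities*

$$\lfloor n/L\rfloor^{1-1/L}\le Q(n)^2\le R(n)^2\le(n/L)^{1-1/L}$$

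*hold whenever (4.2) does, and they hold for a set of $n$ of density one.*

(iii) *If (4.2) holds and $L$ divides $n$, as happens for infinitely many $n$, then*

$$Q(n)^2=R(n)^2=(n/L)^{1-1/L}.$$

*For such $n$, no modulus rule has a smaller factor than balancing.* □

**Remark 2.** The exact result has a real counterpart. For every large $L$ there is a power of two, $k$, with $|\ln k-L+1|\le0.4$. Replacing $F$ in Theorem 1 by a Hadamard matrix of order $k$ shows that (iii) holds for real matrices of order $n=kL$, with extremal matrices whose entries are $0$ and $\pm1$.

**Remark 3.** Approximate balancing suffices. Let $B$ be balanced, and let $\widetilde B=XBX^{-1}$ satisfy $\|\widetilde B\|_F^2\le e^\alpha\|B\|_F^2$. Since $\sum|b_{ij}|^2x_i/x_j\ge\|B\|_F^2$, we have

$$\|\widetilde B-B\|_F^2\le\|\widetilde B\|_F^2-\|B\|_F^2\le(e^\alpha-1)\,n\,\nu(B)^2.$$

Thus solving the convex program of [9] to absolute accuracy $\alpha$ gives a factor of at most $R(n)+\sqrt{n(e^\alpha-1)}$.

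**Remark 4.** The threshold $n_0(\varepsilon)$ produced by the proof is enormous, and we have not tried to reduce it. For matrices of practical size the relevant bounds are Theorems 1 and 2. We do not determine the exact value of $R(n)$ outside case (iii), nor whether $Q(n)=R(n)$ for all $n$.
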